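# Causal structure learning from event sequences: a counterexample to the EPC theorem and a short proof for a modified oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemeire, Meganck, Zimmermann and Dhollander state that their EPC algorithm, given an independence oracle, recovers the graph of every faithful Causal Event Model. We show that this is false for their notion of independence, under every rule for counting episodes that includes the occurrences made of consecutive events. The counterexample has two event types, Poisson spontaneous events and continuous delays. The same construction refutes their *d*-separation theorem. We then modify the oracle so that it compares rates after isolated occurrences of an episode. For Poisson spontaneous events and delays with densities, we prove that the unchanged algorithm recovers the graph of every model that is faithful with respect to this oracle. The proof is short, allows cycles and loops, and uses no separation criterion.

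## 1 Introduction

We study the problem of recovering a causal graph from a sequence of events. Each event has a time in $[0,T]$ and a type in a finite set $\mathcal D$. An edge $A\to B$ says that events of type $A$ can generate events of type $B$. The EPC algorithm of Lemeire et al. [1] deletes a candidate edge as soon as it finds a conditional independence between its ends. Their main result, Theorem 3 of [1], says that EPC returns the true graph under faithfulness when the tests are answered by an oracle. It rests on Theorem 2 of [1], which equates independence with a form of *d*-separation.

Our aim was a simpler proof of the main result at full strength. We cannot give one, because both theorems are false. The reason can be seen in the fork $A\leftarrow C\to B$. A test conditions on *one* event of type $C$, while the observed events $a$ and $b$ may have been generated by *another*.

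We prove the following instead.

1. For the independence of [1], there is a faithful model on which EPC returns a wrong graph (Theorem 2). The rule for counting occurrences of an episode is not fully specified in [1]. We assume only that occurrences made of consecutive events are counted.
2. If the oracle compares rates given that *no other events have occurred*, then EPC is correct under faithfulness with respect to that oracle (Theorem 3). Under explicit regularity conditions, faithfulness is not needed.

Throughout, spontaneous events are Poisson and delays have densities. The second result replaces the theorem of [1] and is not a proof of it.

Section 2 recalls the model and Section 3 defines the two notions of independence. Section 4 constructs a correlation that no conditioning removes. Section 5 gives both results on the algorithm.

## 2 Causal Event Model

We describe the *Causal Event Model* (CEM) of [1] in terms of clocks. Spontaneous events of type $X$ form a Poisson process of rate $\lambda_X\ge 0$, independently for different types.

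A *mechanism* $\boldsymbol P\to B$ consists of a nonempty set of types $\boldsymbol P$ and a delay density on $(0,\infty)$ of total mass at most 1. Each tuple with one event of every type in $\boldsymbol P$ starts a *$B$-clock* at the time of its last event. The density may depend on the time differences within the tuple. The clock rings after an independent delay drawn from this density, and the missing mass is the probability that it never rings. When it rings, it produces one event of type $B$. A clock is *running* if it has started and has not yet rung.

The graph $G$ of the model has an edge $A\to B$ when $A$ occurs in a mechanism for $B$. Cycles and loops are allowed, and all types are observed. A mechanism is *single-cause* if $|\boldsymbol P|=1$. Our counterexamples use only single-cause mechanisms, so they do not depend on how joint causes are grouped into tuples.

### 2.1 Related work

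EPC is modeled on the PC algorithm [2]. Our correctness proof keeps the usual division into absent and present edges. To show that an independence does not follow from a graph, we exhibit one model that violates it, as in the completeness proof of Geiger and Pearl [3].

Comparing rates is the idea behind local independence, whose graphical theory for point processes was developed by Didelez [4]. Meek [5] and Mogensen, Malinsky and Hansen [6] base learning algorithms on it, and theirs are the closest correctness results. They condition on the whole past of a set of types, whereas we keep the finite episodes of [1]. Thams and Hansen [7] observe that an inadequate summary of the past can leave residual dependence and produce false edges. Our counterexample is an exact effect of this kind.

The calculation behind Eq. 2 is standard. Gomez-Rodriguez, Balduzzi and Schölkopf [8] use it for cascades in which each node fires at most once. Cüppers et al. [9] prove identifiability for a related model with triggers and delays, using the algorithmic Markov condition. We know of no earlier counterexample to the theorems of [1].

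## 3 Independence relationships

An *episode* $ep=\boldsymbol s_1\,a\,\boldsymbol s_2\,b\,\boldsymbol s_3$ is an ordered list of types with two marked positions, of types $A$ and $B$. The other positions form the conditioning list $\boldsymbol S=(\boldsymbol S_1,\boldsymbol S_2,\boldsymbol S_3)$. An *occurrence* is a tuple of events with these types in this order. It is *consecutive* if no other event lies between its first and last events.

### 3.1 First-occurrence independence

Fix any measurable rule for counting occurrences that counts at least the consecutive ones. For example, one may count all occurrences, only the consecutive ones, or those in which each event is the first of its type after the preceding one.

Let $P_{ep}$ be the distribution of the relative times in a counted occurrence. That is, the probability of a set is the expected number of counted occurrences with relative times in that set, divided by the expected total.

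**Definition 1** (Eqs. 3 and 6 of [1]). *For nonempty $\boldsymbol S$, measure time from the first conditioning event. Let $s$ be the vector of times of the other conditioning events, and let $x$ and $y$ be the times of $a$ and $b$. Then $A\perp\!\!\!\perp_{ep}B\mid\boldsymbol S$ means that, almost surely,*

$$P_{ep}(dy\mid s,x)=P_{ep\setminus a}(dy\mid s).\tag{1}$$

*For empty $\boldsymbol S$, it means that the interval from $a$ to $b$ is distributed as the waiting time from a uniformly random time to the next $B$ event.*

### 3.2 Isolated independence

Let $H$ be a finite list of events before time $t$. Let $p(H,t)$ be the density of the outcome that the events before $t$ are exactly $H$. Let $p_B(H,t)$ be the density of that outcome followed by a $B$ event at $t$. Where $p(H,t)>0$, the *rate* of $B$ is
$$h_B(t\mid H)=p_B(H,t)/p(H,t).$$
It depends only on the distribution of the observed sequence.

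To compute it, split $p(H,t)$ according to the origin of each event of $H$, which is either spontaneous or a particular clock. Each term is a product with one factor $1-F_k(u_k)$ for every running clock $k$. Here $u_k$ is the age of the clock at time $t$, and $F_k(u)=\int_0^u f_k$ for its delay density $f_k$. Adding a $B$ event at $t$ either multiplies the term by $\lambda_B$ or replaces the factor of one running $B$-clock by $f_k(u_k)$. Summing and dividing by $p(H,t)$ gives

$$h_B(t\mid H)=\lambda_B+\mathbb E\Bigg[\sum_{\text{running }B\text{-clocks }k}\frac{f_k(u_k)}{1-F_k(u_k)}\;\Bigg|\;H\Bigg].\tag{2}$$

**Definition 2.** *For $ep=\boldsymbol s_1a\,\boldsymbol s_2b$, we say that $A$ is independent of $B$ given $\boldsymbol S$ in isolation if*
$$h_B(t\mid H)=h_B(t\mid H\setminus a)$$
*for almost all $(H,t)$ such that $H$ consists of an occurrence of $\boldsymbol s_1a\,\boldsymbol s_2$ and nothing else, and both rates are defined.*

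### 3.3 Faithfulness

Fix one of the two definitions. Following [1], let $\mathcal I(M)$ be the set of independencies of a model $M$, and let $\mathcal I(G)$ be the set of those common to all models with graph $G$. A model $M$ with graph $G$ is *faithful* if $\mathcal I(M)=\mathcal I(G)$. In particular, a model with no independencies is faithful.

## 4 Correlation that survives conditioning

Choose the unit of time so that $T\ge4$. For a graph $G$, let $M_G$ be the model in which every spontaneous rate is 1 and every edge is a single-cause mechanism with density

$$f(t)=\tfrac1{16}\,(t-\lfloor t\rfloor)^{-1/2}\quad\text{for }t\in(1,2)\cup(2,3),$$

and $f(t)=0$ elsewhere. Each clock rings with probability $1/4$.

Delays exceed 1, so each spontaneous event has a bounded number of descendants in $[0,T]$. All expected counts are therefore finite. Each timestamp is either a Poisson time or an earlier timestamp plus its own delay, so every $P_{ep}$ has a density.

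**Theorem 1.** *Suppose that $A\to B$ is an edge of $G$, or that $A\ne B$ and the two types have a common parent. Then, under Definition 1, $A\perp\!\!\!\perp_{ep}B\mid\boldsymbol S$ fails in $M_G$ for every episode $ep=\boldsymbol s_1a\,\boldsymbol s_2b\,\boldsymbol s_3$.*

*Proof.* In the first case put $g=f$. In the second, let $C$ be a common parent and put $g(w)=\int_1^2 f(r)f(r+w)\,dr$. In both cases

$$g(1+z)\to\infty\quad\text{as }z\downarrow0.\tag{3}$$

For the second case this follows from Fatou's lemma, since $\int_1^2f(r)f(r+1)\,dr=\frac1{256}\int_0^1dr/r=\infty$.

*A lower bound.* Let $W$ be the open set of increasing time vectors for $ep$ with all times in $(2,4)$ and $t_a<3$. An occurrence with times in $W$ can arise as follows.

- In the first case, the spontaneous events in $[0,4]$ are exactly $a$ and the conditioning events, and $a$ generates $b$.
- In the second case, they are exactly the conditioning events and one further event of type $C$, at time $t_a-r$ with $r\in(1,2)$. This event lies in $(0,2)$ and generates both $a$ and $b$.

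Require also that no other clock started by these events, including $a$ and $b$, ever rings. The occurrence is then consecutive, so it is counted. These outcomes contribute $e^{-4|\mathcal D|}(3/4)^m g(t_b-t_a)$ to the density of the expected count on $W$. The number $m$ of silent clocks does not depend on the times.

The open set $W$ contains a point with $t_b=t_a+1$. Pass to relative times near this point and integrate the reference time over a small interval.

If $\boldsymbol S$ is empty, we find that the density of $t_b-t_a$ is at least a positive multiple of $g$ near 1. By Eq. 3 it is essentially unbounded. The waiting time from a uniformly random time has a bounded density, since it falls in a set $J$ with probability at most $|J|\,\mathbb E[N_B]/T$, where $N_B$ is the number of $B$ events. So independence fails.

If $\boldsymbol S$ is nonempty, we obtain a box $U$, an interval $I$ and a constant $\kappa>0$ such that the density $q$ of $P_{ep}$ satisfies

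$$q(s,x,y)\ge\kappa\,g(y-x)\quad\text{almost everywhere on }U\times I\times(I+1).\tag{4}$$

With a single conditioning event, $s$ and $U$ are absent.

*No product satisfies this bound.* Eq. 1 would give $q(s,x,y)=u(s,x)\,v(s,y)$ almost everywhere, with $u$ and $v$ finite. By Fubini's theorem, fix $s\in U$ for which both this identity and Eq. 4 hold for almost all $(x,y)\in I\times(I+1)$. For some $K$, the set
$$Z=\{x\in I:\ u(s,x)\le K,\ v(s,x+1)\le K\}$$
has positive measure. By Eq. 3, choose $\eta>0$ such that $\kappa g(1+z)>K^2$ for $0<z<\eta$.

Some interval of length $\eta$ meets $Z$ in positive measure. Hence the pairs $(x,x')\in Z^2$ with $0<x'-x<\eta$ have positive measure. For almost all of them,
$$K^2\ge q(s,x,x'+1)\ge\kappa\, g(1+x'-x)>K^2,$$
a contradiction. ∎

For the fork $A\leftarrow C\to B$ and the episode $cab$, Definition 1 of [1] declares $A$ and $B$ *d*-separated by $C$. They are dependent in $M_G$, so Theorem 2 of [1] is false, even for acyclic graphs.

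## 5 Causal structure learning

We restate the algorithm of [1]. Note that $B$ is excluded from $\boldsymbol S_2$.

---

**Algorithm 1** EPC

*Given:* the set of types $\mathcal D$ and an independence oracle.

1. Start with every edge $A\to B$, including the loops.
2. Delete $A\to B$ if the oracle reports independence for some episode $\boldsymbol s_1a\,\boldsymbol s_2b$ with $\boldsymbol S_1\subseteq\mathcal D$ and $\boldsymbol S_2\subseteq\mathcal D\setminus\{B\}$.

---

### 5.1 The first-occurrence oracle

**Theorem 2.** *Under Definition 1, there is a faithful CEM with two types for which EPC returns a wrong graph.*

*Proof.* Let $G$ have the edges $A\to A$, $B\to B$ and $B\to A$. The only ordered pair that is not an edge is $(A,B)$, and it has the common parent $B$. By Theorem 1, $M_G$ has no independencies. It is therefore faithful, and EPC deletes nothing. The output contains the false edge $A\to B$. ∎

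The example also applies if faithfulness is taken to mean that the independencies are exactly the *d*-separations of [1]. Under that criterion a path can be blocked only at a fork or a chain. Every pair of types in the example is joined by a single edge, so there are no *d*-separations either.

The failure is not limited to graphs with loops. By Theorem 1, $\mathcal I(G)$ never contains an independence between two distinct types with a common parent. So in every faithful model, EPC joins any two such types in both directions.

### 5.2 The isolated oracle

Call a CEM *regular* if:

- every spontaneous rate is positive;
- every edge $A\to B$ carries a single-cause mechanism, with a density $f_{AB}$ of positive mass;
- every delay density has mass less than 1 and vanishes outside $(0,\delta]$, for a common $\delta<T/2$.

Joint mechanisms may be present as well. Every graph has a regular model: take all rates equal to 1, put $\delta=T/3$, and give each edge the density $1/(2\delta)$ on $(0,\delta)$.

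**Theorem 3.** *Given an oracle for Definition 2, EPC returns the correct graph for every CEM of Section 2 that is faithful with respect to that definition. It also does so for every regular CEM, faithful or not.*

*Proof.* *Absent edges are deleted.* Suppose that $A\to B$ is not in $G$, where possibly $A=B$. Take $\boldsymbol S$ empty. Neither the empty history nor a lone $A$ event starts a $B$-clock. By Eq. 2, both rates in Definition 2 equal $\lambda_B$ wherever they are defined. So the edge is deleted.

*Present edges are kept in a regular model.* Fix an edge $A\to B$ and any episode that EPC tests for it. Choose $\varepsilon>0$ with $2\delta+2\varepsilon<T$. Place $\boldsymbol s_1$ in $(0,\varepsilon)$ and $a$ in $(\delta+\varepsilon,\delta+2\varepsilon)$. Take $t$ with $f_{AB}(t-t_a)>0$, and place $\boldsymbol s_2$ in $(t_a,t)$. These pairs $(H,t)$ have positive measure. Both rates are defined, because all the events may be spontaneous while no clock rings.

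Clocks started before $t_a$ are older than $\delta$ at time $t$, and contribute nothing to Eq. 2. All $B$-clocks started at $t_a$ or later are still running, because $\boldsymbol s_2$ contains no $B$. Both facts hold for $H$ and for $H\setminus a$. Deleting $a$ therefore removes exactly the terms of the $B$-clocks whose tuple contains $a$. These terms are nonnegative and include the one for the single-cause clock of $a$, so
$$h_B(t\mid H)-h_B(t\mid H\setminus a)\ \ge\ f_{AB}(t-t_a)\ >\ 0.$$
The test reports dependence.

*Present edges are kept in a faithful model.* Every independence tested for an edge of $G$ fails in a regular model with graph $G$. It is therefore not in $\mathcal I(G)$, and so it fails in every faithful model with graph $G$. ∎

Changing the oracle has two costs. First, it changes which models are faithful. The test with empty $\boldsymbol S$ forces every parent in a faithful model to occur spontaneously and to be able to act alone. This excludes, for instance, the simulated chain in [1], whose middle type is never spontaneous. Second, Definition 2 concerns the beginning of a sequence, so estimating it directly calls for repeated runs. We make no claim about finite samples.

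## 6 Conclusions

With first-occurrence independence, and any counting rule that includes consecutive occurrences, both the correctness theorem for EPC and the separation theorem behind it are false. Fixing the times of finitely many events does not rule out a further event that acts as a common cause. An oracle that also conditions on the absence of other events does rule it out. With that oracle, EPC is correct for faithful models and for regular models, assuming Poisson spontaneous events and delays with densities. The proof needs only the formula for the rate of the next event.
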